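# Exact Tracking Limits and a Collective Phase Transition for Time-Varying Gaussian Spiked Covariance Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how much of a drifting spiked covariance matrix can be recovered online. The observations are independent Gaussian vectors with known isotropic noise and a bounded number of spikes, and their number is proportional to the dimension $p$. The spikes may rotate, cross, appear and vanish, continuously on the time scale $p$. For every such path, in a uniformly random orientation, we find the exact limits of the optimal eigenvector alignment and of the optimal Kullback–Leibler forecast risk. One polynomial-time spectral procedure attains both limits without knowing the path or the rank. Drift merges the Baik–Ben Arous–Péché thresholds of the individual spikes. If the covariance matrices share no proper invariant subspace of the signal space, there is a single threshold. Above it, the procedure with a small enough cutoff estimates every current spike consistently, however weak. At or below it, no estimator correlates with any current eigenvector. For distinct constant spikes $\lambda_j$ whose directions move by at most $z_j/p$ per observation, we also obtain the exact long-run minimax forecast risk and the critical speeds $6\pi\lambda_j^2/(5\sqrt5)$. No communication constraint is imposed.

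**MSC2020 subject classifications:** Primary 62H25; secondary 62C20, 60B20

## 1 Introduction

A system that monitors the common factors of $p$ assets or sensors must learn their directions while those directions change. Learning a factor of bounded strength takes on the order of $p$ observations. If the factors turn appreciably during that time, a short window holds too little data and a long window mixes different covariance matrices. The basic question is which factor strengths can still be recovered, by any method.

For a static spiked model (Johnstone, 2001) the answer is classical. With $\tau p$ observations, a spike $\lambda$ has an informative sample eigenvector exactly when $\tau\lambda^2>1$ (Baik et al., 2005; Paul, 2007). This is the BBP threshold, and each spike faces it separately. Consistent detection fails below it (Onatski et al., 2013), and optimal covariance shrinkers are known (Donoho et al., 2018).

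Yan et al. (2026), the starting point of this paper, estimate time-varying spikes online by correcting out-of-sample Rayleigh quotients. Their theory requires each spike to exceed the BBP threshold and the drift across the memory window to vanish, so the covariance is asymptotically static within a window. Bienstock et al. (2022) allow worst-case drift and find minimax rates for the eigenspace, up to logarithmic factors. Rates do not locate a phase transition.

Sharp thresholds are known for finitely many correlated views with one spike per view. Li (2025) and Du et al. (2026) treat two Wigner or Wishart views, and the latter remove unknown parameters by a search. Yang et al. (2026) treat several Wigner views, where the threshold involves the entrywise square of the Gram matrix of the spikes. Ghasemian et al. (2016) derived a related criterion for dynamic networks. Reeves (2020) and Chen et al. (2022) give variational formulas for the mutual information of finite-rank models with known priors, of the same type as the formula below.

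We treat arbitrary continuous paths of bounded rank in the Gaussian model, with three main results.

1. **Exact limits.** An operator $Q$, the maximizer of an explicit functional of the path, gives the best possible alignment and forecast risk under a uniformly random orientation. A procedure that knows nothing about the path attains both (Theorem 1).
2. **A collective transition.** Recoverability is a property of the common invariant subspaces of the covariance matrices. A spike far below its own BBP threshold becomes estimable when drift couples it to a recoverable one (Theorem 2).
3. **Worst-case drift.** For distinct constant spikes with speed-limited directions, we compute the long-run minimax risk and the critical speed (Theorems 3 and 4).

The main tool is an integration by parts over the unknown orientation (Lemma 2). It expresses the posterior second moment through an observable matrix. The upper and lower bounds then both follow from the bulk spectrum of that matrix, with no analysis of its outliers.

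Section 2 sets up the model and Section 3 describes the procedure. Section 4 states the results, Section 5 works out examples, and Section 6 discusses limitations. All proofs are in the Appendix.

## 2 Model Setup and Problem Formulation

We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the operator, Frobenius and trace norms, and $\langle U,W\rangle=\operatorname{tr}U^\top W$. The orthogonal projection onto $\mathcal V$ is $\Pi_{\mathcal V}$, and $\varphi$ is the standard Gaussian density. The relation $Y\preceq q+o_P(1)$ means $Y\preceq q+e_pI$ with $e_p\to0$ in probability. For trace-class $y\succeq0$ and $u\succeq0$ with $\|u\|<1$, put
$$\Gamma(y)=y(I+y)^{-1},\qquad \psi(y)=\tfrac12\operatorname{tr}\{y-\log(I+y)\},\qquad \psi^*(u)=-\tfrac12\operatorname{tr}\{u+\log(I-u)\}.$$

### 2.1 Time-Varying Spiked Covariance Model

**Assumption 1.** The observations are $x_t=\xi_t+A_tg_t$, with independent standard Gaussian $\xi_t\in\mathbb R^p$ and $g_t\in\mathbb R^k$. The loadings $A_t\in\mathbb R^{p\times k}$ are deterministic, and $k$ is fixed.

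Thus $\Sigma_t=I+A_tA_t^\top$, and the spikes at time $t$ are the nonzero eigenvalues of $A_t^\top A_t$.

**Assumption 2.** As $p\to\infty$, $n/p\to\tau\in(0,\infty)$. There are a separable real Hilbert space $\mathbb H$ and a continuous family of linear maps $a(s):\mathbb R^k\to\mathbb H$, $0\le s\le\tau$, such that
$$\max_{t,t'\le n}\|A_t^\top A_{t'}-a(t/p)^\top a(t'/p)\|\to0 .$$

We call $a$ the *shape* of the path, set $a(s)=a(\tau)$ for $s>\tau$, and write $P(s)=a(s)a(s)^\top$. Suppose the loadings are bounded and share a modulus of continuity in $t/p$. Then Assumption 2 holds along a subsequence, by the Arzelà–Ascoli theorem applied to the Gram kernel. No eigenvalue gap is needed, and the rank of $a(s)$ may change.

### 2.2 Online Forecasting and Estimation

A *forecast* at time $n$ is any density $f_n$ computed from $x_1,\dots,x_{n-1}$. Its risk is
$$\mathcal R_n(f_n)=\mathbb E\,\mathrm{KL}\big(N(0,\Sigma_n)\,\|\,f_n\big).$$
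The forecast $\varphi$, which ignores the data, has risk $\psi(A_n^\top A_n)$. The *alignment* of an estimated subspace $\mathcal V$ is the $k\times k$ matrix $A_n^\top\Pi_{\mathcal V}A_n$.

For lower bounds we use the *randomly oriented model*, in which every $A_t$ is replaced by $OA_t$ for one Haar orthogonal matrix $O$. The statistician may know everything except $O$. The lower bounds allow full access to the data, so they also apply to every distributed protocol.

## 3 Methodology

Given a trial shape $a$ with $\mathbb H=\mathbb R^r$, put $a_t=a(t/p)$ and $\beta_t=(I+a_t^\top a_t)^{-1}$. A block of observations $x_1,x_2,\dots$ defines a symmetric operator on $\mathbb R^{p\times r}$,
$$\mathcal LU=U+\frac1p\sum_t\big(Ua_ta_t^\top-x_tx_t^\top Ua_t\beta_ta_t^\top\big).\tag{1}$$
It is an analogue of the Bethe Hessian of Saade et al. (2014) and of the multi-view matrices of Du et al. (2026) and Yang et al. (2026). When the trial shape is right, the recoverable signal lies in the eigenspaces of $\mathcal L$ near zero.

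Since the shape is unknown, we try many. A *candidate* consists of positive integers $k^\circ,r$, positive rationals $\tau^\circ,h,\varepsilon$, and a polynomial map $a^\circ:[0,\tau^\circ]\to\mathbb R^{r\times k^\circ}$ with rational coefficients. Enumerate the candidates by description length.

Let $m=\lceil p^{3/4}\rceil$. Reserve the last $2m$ observations before time $n$ as two batches of size $m$, with sample covariances $S_1$ and $S_2$. A candidate's *reduction block* consists of the $\lfloor hp\rfloor$ observations before these. Its *search block* consists of the $\lfloor\tau^\circ p\rfloor$ observations before the reduction block.

A candidate is *admissible* if it is among the first $\lfloor\log p\rfloor$, its blocks fit in the sample, $\max(k^\circ,r,\tau^\circ,h)\le\log p$, and $\lfloor hp\rfloor\ge k^\circ$.

**Algorithm 1.**

1. For each admissible candidate, form $\mathcal L$ from $a^\circ$ and the search block. Let $\mathcal W$ be the span of the columns of $Ua^\circ(\tau^\circ)$, over all eigenvectors $U$ with eigenvalue in $[-\varepsilon,\varepsilon]$.
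2. Compress the sample covariance of the reduction block to $\mathcal W$. Keep its top $\min(k^\circ,\dim\mathcal W)$ eigenvectors.
3. Let $\hat\Pi$ project onto the span of the vectors kept by all candidates. Let $\hat P$ be the positive part of $\hat\Pi(S_1-I)\hat\Pi$, or $0$ if no candidate is admissible. Output the forecast $\hat f_n=N(0,I+\hat P)$.
4. Given a cutoff $\eta>0$, let $V$ hold the $\hat k$ orthonormal eigenvectors of $\hat P$ with eigenvalue above $\eta$. Let $T_2$ be the symmetric part of $(S_1-I)(S_2-I)$. Output the $\hat k$ roots $\hat\lambda$ of
$$\det\big[V^\top\{T_2-\hat\lambda(S_1-I)\}V\big]=0 .\tag{2}$$

The procedure is rotation equivariant, and $\operatorname{rank}\hat\Pi\le\log^2p$. It diagonalizes $O(\log p)$ matrices of order at most $p\log p$. Only step 4 has a tuning parameter.

Step 4 is a second-order version of the out-of-sample Rayleigh statistic of Yan et al. (2026). The unknown alignment cancels in (2), so no transfer map is needed. Estimating powers of a covariance by products over independent samples follows Kong and Valiant (2017).

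## 4 Theoretical Results

- Section 4.1 gives the optimal alignment and risk for each path.
- Section 4.2 identifies the recoverable eigenvalues.
- Section 4.3 solves the minimax problem under a speed limit.

### 4.1 Exact Tracking Limits

For bounded measurable $a$, define
$$\Lambda(a)=\sup_{\|M\|_F\le1}\int_0^\tau\|a(s)^\top Ma(s)\|_F^2\,ds,\qquad
\Psi(Q)=\int_0^\tau\psi\big(a(s)^\top Qa(s)\big)\,ds-\psi^*(Q).$$
Here $M$ and $Q$ are operators on $\mathbb H$, and $Q\succeq0$ is trace class with $\|Q\|<1$. Equivalently, $\Lambda(a)$ is the norm of the positive self-adjoint map $M\mapsto\int PMP\,ds$. The stationarity equation of $\Psi$ is
$$Q=\Gamma(B(Q)),\qquad B(Q)=\int_0^\tau a\,\Gamma(a^\top Qa)\,a^\top ds .\tag{3}$$
Call a solution *stable* if $\Lambda(\tilde a)\le1$, where $\tilde a=(I-Q)^{1/2}a\,(I+a^\top Qa)^{-1/2}$.

**Lemma 1 (Variational problem).** The functional $\Psi$ has a unique maximizer $Q$. It is the only stable solution of (3), and it is the largest solution. On uniformly bounded sets of shapes, $Q$ (in trace norm) and $\max\Psi$ are continuous functions of $a\in L^2$.

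For continuous $a$, let $Q_s$ and $F_s$ be the maximizer and the maximum when $a$ is restricted to $[0,s]$. Put
$$q(s)=a(s)^\top Q_s\,a(s),\qquad Q=Q_\tau,\qquad q=q(\tau).$$

The next two results concern the *finite-dimensional model*. In it, $\mathbb H=\mathbb R^r$, $a$ is continuous, and $A_t=Ja_t$ for a uniformly random $J\in\mathbb R^{p\times r}$ with $J^\top J=I$. Form $\mathcal L$ from the true shape and $X=(x_1,\dots,x_n)$. Define the posterior second moment $\mathcal M$ by $\mathcal MW=\mathbb E[J\langle J,W\rangle\mid X]$.

**Lemma 2 (Posterior identity).** In the finite-dimensional model,
$$\mathbb E\,\|\mathcal L\mathcal M-p^{-1}I\|_*=O(p^{-1/2}).$$

**Proposition 1 (Spectrum near zero).** In the finite-dimensional model, put $T=\int_0^\tau\|a\|_F^2\,ds$.

(i) For each $\delta>0$, with probability tending to one there is $U$ such that $\|\mathcal LU\|_F$, $\|J^\top U-Q\|_*$ and $\|U^\top U-Q\|_*$ are all at most $\delta$.

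(ii) For $0<\varepsilon\le1/2$, at most $(4\varepsilon T+o_P(1))p$ eigenvalues of $\mathcal L$ lie in $[-\varepsilon,\varepsilon]$.

(iii) Every $X$-measurable projection $\Pi$ of bounded rank satisfies $J^\top\Pi J\preceq Q+o_P(1)$.

By equivariance, (i) and (ii) also hold for deterministic $J$.

**Theorem 1 (Optimal tracking of every path).** Let Assumptions 1 and 2 hold.

(a) Algorithm 1 satisfies
$$A_n^\top\hat\Pi A_n\xrightarrow{P}q,\qquad \mathcal R_n(\hat f_n)\to\psi\big(a(\tau)^\top a(\tau)\big)-\psi(q).$$

(b) In the randomly oriented model, every forecast satisfies
$$\liminf\mathcal R_n(f_n)\ge\psi\big(a(\tau)^\top a(\tau)\big)-\psi(q).$$
Every subspace of dimension at most $p^{1/4}$ computed from $x_1,\dots,x_{n-1}$ has alignment $\preceq q+o_P(1)$.

In the limit, therefore, nothing is lost by not knowing the rank, the eigenvalues or the form of the drift.

### 4.2 Visible and Hidden Eigenvalues

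Call a closed subspace of $\mathbb H$ *invariant* if every $P(s)$ maps it into itself. Put $\mathbb H_0=\ker Q$, which is invariant by part (a) below. The nonzero eigenvalues of $P(\tau)$ on $\mathbb H_0^\perp$ are the *visible* spikes. Those on $\mathbb H_0$ are the *hidden* spikes.

**Theorem 2 (Recoverable spectrum).** Let Assumptions 1 and 2 hold.

(a) $\mathbb H_0$ is the largest invariant subspace $\mathbb K$ with $\Lambda(\Pi_{\mathbb K}a)\le1$.

(b) Fix any $\eta>0$ below every nonzero eigenvalue of $q$. With probability tending to one, $\hat k$ equals the number of visible spikes. The roots of (2) converge in probability to the visible spikes, with multiplicity.

(c) In the randomly oriented model, every subspace as in Theorem 1(b) is asymptotically orthogonal to $OA_ny$ whenever $a(\tau)y\in\mathbb H_0$.

(d) In the finite-dimensional model, let $\mathbb K$ be invariant with $\Lambda(\Pi_{\mathbb K}a)<1$. For $u\in[0,1]$, let $\mathbb P_u$ be the law of $X$ when each $P(s)$ is multiplied by $u$ on $\mathbb K$. Then, uniformly in $u$ and in the event $E$,
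$$\mathbb P_u(E)\le C\,\mathbb P_0(E)^{1/2}+o(1).$$
Hence no estimator of the scale $u$ of these hidden spikes is consistent on an interval of values.

**Corollary 1 (A single threshold).** Suppose in addition that $\{0\}$ and $\mathbb H$ are the only invariant subspaces. If $\Lambda(a)>1$, all current spikes are visible. If $\Lambda(a)\le1$, all are hidden, and in the randomly oriented model no forecast improves asymptotically on $\varphi$.

**Remark 1.** The projection onto $\mathbb H_0$ commutes with each $P(s)$. An eigenvector of a simple eigenvalue therefore lies in $\mathbb H_0$ or in $\mathbb H_0^\perp$. Two such eigenvectors, taken at any two times, lie on the same side unless they are exactly orthogonal.

### 4.3 Minimax Risk under Bounded Drift

Fix $\lambda_1>\dots>\lambda_k>0$ and $z_1,\dots,z_k>0$. Let $\mathcal D$ be the class of paths
$$\Sigma_t=I+\sum_j\lambda_jv_{t,j}v_{t,j}^\top,\qquad v_{t,1},\dots,v_{t,k}\ \text{orthonormal},\qquad \|v_{t,j}-v_{t-1,j}\|\le z_j/p .$$
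Define
$$\mathcal C(x,z)=\sup\Big\{\int_{\mathbb R}\log(1+S)\frac{d\omega}{2\pi}:\ S\ge0,\ \int S\frac{d\omega}{2\pi}\le x,\ \int\omega^2S\frac{d\omega}{2\pi}\le xz^2\Big\},$$
$$R(\lambda,z)=\frac12\min_{0\le\gamma<1}\big\{\mathcal C(\lambda\gamma,z)+w-1-\log w\big\},\qquad w=(1+\lambda)(1-\gamma).$$

**Theorem 3 (Exact minimax risk).** Under Assumption 1, if $p\to\infty$ and $n/p\to\infty$, then
$$\inf_{(f_t)}\ \sup_{\mathcal D}\ \frac1n\sum_{t=1}^n\mathcal R_t(f_t)\longrightarrow\sum_{j=1}^kR(\lambda_j,z_j).$$
Algorithm 1 attains this limit without knowing $k$, the $\lambda_j$ or the $z_j$.

**Theorem 4 (Critical speed).** Let Assumption 1 hold, and put
$$z^*(\lambda)=\frac{6\pi}{5\sqrt5}\,\lambda^2 .$$

(a) $R(\lambda,z)<\psi(\lambda)$ if $z<z^*(\lambda)$, and $R(\lambda,z)=\psi(\lambda)$ otherwise.

(b) Suppose $z_j<z^*(\lambda_j)$ for all $j$, and take $\eta=p^{-1/8}$. There is $\tau<\infty$ such that Algorithm 1 estimates $k$ and $\lambda_1,\dots,\lambda_k$ consistently, uniformly over $\mathcal D$ and over $n\ge\tau p$.

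(c) Suppose $z_j>z^*(\lambda_j)$ for some $j$, and $n/p\to\tau\in(0,\infty)$. Let the $j$-th spike range over any interval $[\lambda_j-\delta,\lambda_j]$. Then no estimator of it is uniformly consistent over the resulting classes.

**Remark 2.** By concavity, $\mathcal C$ is attained at
$$1+S(\omega)=\max\Big\{1,\ \frac{1+\kappa^2}{1+\kappa^2\omega^2/\omega_0^2}\Big\},$$
where $\kappa$ and $\omega_0$ make both constraints tight. This gives $\mathcal C=(2\omega_0/\pi)(1-\kappa^{-1}\arctan\kappa)$, with
$$\pi x=\omega_0\Big\{\frac{(1+\kappa^2)\arctan\kappa}{\kappa}-1\Big\},\qquad
\pi xz^2=\omega_0^3\Big\{\frac{(1+\kappa^2)(\kappa-\arctan\kappa)}{\kappa^3}-\frac13\Big\}.$$
The saddle-point argument is in the spirit of Pinsker (1980). At the critical speed, the least favourable spectrum is the parabola of Epanechnikov (1969).

## 5 Worked Examples

**No drift.** For one constant spike, $\Lambda=\tau\lambda^2$ and (3) gives $Q=(\tau\lambda^2-1)_+/(\tau\lambda^2+\lambda)$. This is the classical alignment formula. With several constant spikes each eigenvector spans an invariant subspace, so the thresholds are separate.

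**Rotation in a plane.** Let $\lambda_1>\lambda_2>0$, and let the two eigenvectors turn uniformly in their plane through a total angle $\vartheta>0$. There is no invariant line, so Corollary 1 applies. For $\vartheta<\pi/2$, taking $M$ to project onto the initial top eigenvector gives $\Lambda\ge\tau\lambda_1^2\cos^4\vartheta$. If $\tau\lambda_1^2>1$, every sufficiently small fixed rotation therefore makes $\lambda_2$ estimable, whatever its size.

For $\vartheta=\pi$, symmetry and uniqueness give $Q=\alpha I$. Then $\alpha>0$ exactly when $\tau(\lambda_1^2+\lambda_2^2)>2$, in which case
$$\frac1{1-\alpha}=\frac\tau2\sum_{j=1}^2\frac{\lambda_j^2}{1+\alpha\lambda_j}.$$

**A new factor.** Suppose a spike in direction $v_1$ fades out at time $s_1$, with $\int_0^{s_1}\lambda(s)^2ds>1$. A new spike then appears in a direction $v_2$ not orthogonal to $v_1$. By Theorem 2(a) and Remark 1, it is visible at every $\tau>s_1$ at which it is nonzero.

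## 6 Discussion

Drift has two effects. It makes old data less relevant, which produces the speed limit. It also links eigenvectors across time, which lets a strong factor reveal weak ones. The operator $Q$ accounts for both exactly.

The results are first-order limits for Gaussian data with known noise. Algorithm 1 shows what is attainable in polynomial time, but its search over shapes is not designed for moderate $p$. Visibility is discontinuous in the shape, so Theorem 2(b) is not uniform over shapes. The non-estimability in Theorem 2(d) is proved only for finite-dimensional paths strictly below threshold. Convergence rates, confidence intervals and communication constraints are not addressed.

## References

Ajanki, O., Erdős, L. and Krüger, T. (2019). Stability of the matrix Dyson equation and random matrices with correlations. *Probab. Theory Related Fields* 173.

Baik, J., Ben Arous, G. and Péché, S. (2005). Phase transition of the largest eigenvalue for nonnull complex sample covariance matrices. *Ann. Probab.* 33.

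Bienstock, D., Jeong, M., Shukla, A. and Yun, S.-Y. (2022). Robust streaming PCA. *NeurIPS*. arXiv:1902.03223.

Chen, H.-B., Mourrat, J.-C. and Xia, J. (2022). Statistical inference of finite-rank tensors. *Ann. H. Lebesgue* 5.

Donoho, D., Gavish, M. and Johnstone, I. (2018). Optimal shrinkage of eigenvalues in the spiked covariance model. *Ann. Statist.* 46.

Du, H., Hu, H. and Lepsveridze, S. (2026). Optimal spectral algorithms for correlated two-view models in high dimensions. arXiv:2605.19364.

Eaton, M. L. (1989). *Group Invariance Applications in Statistics*. IMS.

Epanechnikov, V. A. (1969). Non-parametric estimation of a multivariate probability density. *Theory Probab. Appl.* 14.

Ghasemian, A., Zhang, P., Clauset, A., Moore, C. and Peel, L. (2016). Detectability thresholds and optimal algorithms for community structure in dynamic networks. *Phys. Rev. X* 6.

Johnstone, I. M. (2001). On the distribution of the largest eigenvalue in principal components analysis. *Ann. Statist.* 29.

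Kong, W. and Valiant, G. (2017). Spectrum estimation from samples. *Ann. Statist.* 45.

Li, Z. (2025). The algorithmic phase transition in correlated spiked models. arXiv:2511.06040.

Onatski, A., Moreira, M. and Hallin, M. (2013). Asymptotic power of sphericity tests for high-dimensional data. *Ann. Statist.* 41.

Paul, D. (2007). Asymptotics of sample eigenstructure for a large dimensional spiked covariance model. *Statist. Sinica* 17.

Perry, A., Wein, A., Bandeira, A. and Moitra, A. (2018). Optimality and sub-optimality of PCA I: Spiked random matrix models. *Ann. Statist.* 46.

Pinsker, M. S. (1980). Optimal filtering of square-integrable signals in Gaussian noise. *Probl. Inf. Transm.* 16.

Reeves, G. (2020). Information-theoretic limits for the matrix tensor product. *IEEE J. Sel. Areas Inf. Theory* 1.

Saade, A., Krzakala, F. and Zdeborová, L. (2014). Spectral clustering of graphs with the Bethe Hessian. *NeurIPS*.

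Sion, M. (1958). On general minimax theorems. *Pacific J. Math.* 8.

Yan, L., Hu, J., Zhang, Y. and Li, X. (2026). Distributed online estimation of spiked eigenvalues with adaptive weighting under persistent aspect ratio heterogeneity. arXiv:2608.19045.

Yang, X., Sen, S. and Lu, Y. M. (2026). Sharp spectral thresholds for multi-view spiked Wigner models. arXiv:2605.19894.

## Appendix A: Proofs for Section 4.1

Throughout, "whp" means with probability tending to one.

### A.1 Three auxiliary lemmas

**Lemma 3 (Finite-dimensional approximation).** Under Assumption 2, for each $\delta>0$ there are a finite-dimensional $\mathbb F\subset\mathbb H$ and isometries $J_p:\mathbb F\to\mathbb R^p$ such that $a'=\Pi_{\mathbb F}a$ satisfies
$$\sup_s\|a(s)-a'(s)\|\le\delta,\qquad \max_t\|A_t-J_pa'(t/p)\|\le\delta+o(1).$$

*Proof.* By compactness, finitely many linearly independent columns $a(s_i)e_{j_i}$ span a space $\mathbb F$ with the first property. Let the linear map $L_p$ send them to $A_{t_i}e_{j_i}$, where $t_i/p\to s_i$. Convergence of the Gram kernel gives $L_p^\top L_p\to I$ and $\max_t\|A_t-L_pa'(t/p)\|\le\delta+o(1)$. Take $J_p=L_p(L_p^\top L_p)^{-1/2}$. ∎

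**Lemma 4 (Forecasting from a subspace).** Let $\Pi$ be a random projection of rank at most $2p^{1/4}$. Let $S$ be the sample covariance of $m$ observations that are independent of $\Pi$ and have bounded loadings. Let $\hat P$ be the positive part of $\Pi(S-I)\Pi$. For bounded $A\in\mathbb R^{p\times k}$, the risk of $N(0,I+\hat P)$ as a forecast of $N(0,I+AA^\top)$ is bounded. If the loadings are within $o(1)$ of $A$, the risk equals
$$\psi(A^\top A)-\mathbb E\psi(A^\top\Pi A)+o(1).$$

*Proof.* The loss is $\psi(A^\top A)-\ell(\hat P)$, where
$$\ell(Y)=\tfrac12\operatorname{tr}\{(I+AA^\top)\Gamma(Y)-\log(I+Y)\}.$$
On $Y\succeq0$ the gradient of $\ell$ has Frobenius norm at most $C+\|Y\|_F$. Also $\ell(\Pi AA^\top\Pi)=\psi(A^\top\Pi A)$.

We have $\mathbb E\|\Pi(S-\mathbb ES)\Pi\|_F^2\le Cp^{1/2}/m\to0$, and taking positive parts is a Frobenius contraction. Hence $\mathbb E\|\hat P-\Pi AA^\top\Pi\|_F^2$ is bounded in the first case and tends to zero in the second. ∎

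**Lemma 5 (Gaussian mixtures).** For a square-integrable random vector $y$ and an independent standard Gaussian $\xi$, write $K(y)=\mathrm{KL}(\mathrm{law}(y+\xi)\|\varphi)$.

(i) For any coupling, $K(y')\ge K(y)-\|y\|_{L^2}\|y-y'\|_{L^2}$.

(ii) Let $A\in\mathbb R^{p\times k}$ be random with $\|A\|_F\le b$, and let $g\sim N(0,I_k)$ be independent of $A$. Let $\Pi$ be the spectral projection of $\mathbb EAA^\top$ on $(\delta,\infty)$, which has rank at most $b^2/\delta$. Then
$$K(Ag)\le\mathbb E\psi(A^\top\Pi A)+e(\delta),$$
where the function $e$ depends only on $b,k$, and $e(\delta)\to0$ as $\delta\to0$.

*Proof.* (i) The logarithm of the likelihood ratio $L(x)=\mathbb Ee^{\langle x,y\rangle-\|y\|^2/2}$ is convex, with gradient $\mathbb E[y\mid y+\xi=x]$. Therefore
$$K(y')\ge\mathbb E\log L(y'+\xi)\ge K(y)+\mathbb E\big\langle\mathbb E[y\mid y+\xi],\,y'-y\big\rangle .$$
Now apply the Cauchy–Schwarz inequality.

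(ii) Put $x=\xi+Ag$ and use the chain rule. By convexity, $\Pi x$ contributes at most $\mathbb E\psi(A^\top\Pi A)$. The conditional contribution of $(I-\Pi)x$ can only increase if we also condition on $g$.

Let $A'$ be a conditionally independent copy of $A$ given $(\Pi x,g)$, and put $D=A^\top(I-\Pi)A'$. The conditional divergence is at most $b^2\|g\|^2/2$ by convexity. By the bound $\mathrm{KL}\le\log(1+\chi^2)$, it is also at most $\log\mathbb E[e^{g^\top Dg}\mid\Pi x,g]$. For every $L>0$, its mean is thus at most
$$\tfrac12b^2\,\mathbb E\big[\|g\|^2\mathbf 1\{\|g\|>L\}\big]+L^2e^{L^2b^2}\,\mathbb E\|D\|_F .$$

If $A$ and $A'$ were independent, we would have $\mathbb E\|D\|_F^2\le b^2\delta$. The event $\{\|D\|_F>\delta^{1/4}\}$ would then have probability at most $b^2\sqrt\delta$. Their actual mutual information is at most $I(A;\Pi x\mid g)\le b^2/2$. By data processing, for small $\delta$ the actual probability of this event is at most
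$$\frac{b^2/2+\log2}{\log\{1/(b^2\sqrt\delta)\}}.$$
Since $\|D\|_F\le b^2$, it follows that $\mathbb E\|D\|_F\to0$ uniformly as $\delta\to0$. Finally let $L\to\infty$. ∎

### A.2 The variational problem

*Proof of Lemma 1.*

**Step 1 (existence).** With $w=(I-u)^{1/2}(I+y)(I-u)^{1/2}$,
$$\psi(y)+\psi^*(u)-\tfrac12\operatorname{tr}(uy)=\tfrac12\operatorname{tr}(w-I-\log w)\ge0,\tag{4}$$
with equality exactly when $u=\Gamma(y)$. Given $Q$, put $\gamma=\Gamma(a^\top Qa)$, $B=B(Q)$ and $Q'=\Gamma(B)$. Two uses of (4) give
$$\Psi(Q')\ \ge\ \psi(B)-\int\psi^*(\gamma)\,ds\ \ge\ \Psi(Q),\tag{5}$$
and the second inequality is strict unless $Q'=Q$. The first inequality holds for any function $\gamma$ with $0\preceq\gamma\prec I$, if we set $B=\int a\gamma a^\top ds$.

Let $\bar P=\int P\,ds$. Since $\Gamma$ is operator monotone, $0\preceq Q'\preceq\Gamma(\bar P)$. This order interval is compact in trace norm, and $\Psi$ is continuous on it. So maximizers exist, and each solves (3).

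**Step 2 (maximizers are stable).** Let $Q$ be a maximizer, $G=I-Q$, and let $E\succeq0$ have finite rank. Along $Q+\epsilon G^{1/2}EG^{1/2}$, the first derivative of $\Psi$ at zero vanishes by (3). The second derivative is
$$\tfrac12\int\|\tilde a^\top E\tilde a\|_F^2\,ds-\tfrac12\|E\|_F^2,$$
so this is nonpositive. For general $M$, polar decomposition and Hölder's inequality give
$$\|\tilde a^\top M\tilde a\|_F^2\le\|\tilde a^\top|M|\tilde a\|_F\,\|\tilde a^\top|M^\top|\tilde a\|_F .$$
Positive operators therefore suffice in the definition of $\Lambda$, and $\Lambda(\tilde a)\le1$.

**Step 3 (a stable solution is the largest).** The map $Q\mapsto\Gamma(B(Q))$ is monotone. Its iterates from $\Gamma(\bar P)$ decrease to a largest solution $Q^+$. Let $Q$ be a stable solution, $G=I-Q$, and suppose that $E=G^{-1/2}(Q^+-Q)G^{-1/2}\ne0$.

For $y,e\succeq0$ we have
$$\Gamma(y+e)-\Gamma(y)\preceq(I+y)^{-1}e(I+y)^{-1},$$
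with equality only if $e=0$. Apply this to both occurrences of $\Gamma$ in (3), noting that $B(Q^+)\ne B(Q)$. We get
$$0\preceq E\preceq E':=\int\tilde a\tilde a^\top E\,\tilde a\tilde a^\top ds,\qquad E'\neq E .$$
Hence $\|E'\|_F>\|E\|_F$, which contradicts stability. So $Q=Q^+$, and uniqueness follows.

**Step 4 (continuity).** Let $a_i\to a$ in $L^2$, boundedly, with maximizers $Q_i=\Gamma(B_i)$. Each $B_i$ is within $o(1)$ in trace norm of the compact set $\{0\preceq B\preceq\bar P\}$. The functionals converge uniformly. So every limit point of $Q_i$ maximizes $\Psi$ and equals $Q$. ∎

We record one consequence. For continuous $a$ and $s<s'$, optimality gives
$$\int_s^{s'}\psi(a^\top Q_sa)\ \le\ F_{s'}-F_s\ \le\ \int_s^{s'}\psi(a^\top Q_{s'}a).$$
Since $Q_s$ is continuous in $s$ and $F_0=0$,
$$F_\tau=\int_0^\tau\psi(q(s))\,ds .\tag{6}$$

### A.3 The finite-dimensional model

*Proof of Lemma 2.* Fix $W\in\mathbb R^{p\times r}$ and a smooth function $f$ of $J$. The uniform law is invariant under the rotations generated by $\Omega_{ij}=e_ie_j^\top-e_je_i^\top$. So the derivative of $f(J)(WJ^\top)_{ij}$ in the direction $\Omega_{ij}J$ has mean zero. Summing over $i,j$ gives
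$$\mathbb E\,Df(J)[W-JW^\top J]=(p-1)\,\mathbb E[f(J)\langle W,J\rangle].$$

Since $\Sigma_t^{-1}=I-Ja_t\beta_ta_t^\top J^\top$, the posterior density of $J$ is proportional to $e^{-p\langle J,\mathcal LJ\rangle/2}$. Take $f(J)=\langle W',J\rangle e^{-p\langle J,\mathcal LJ\rangle/2}$, and put $\Delta=(\mathcal LJ)^\top J-I$. Then
$$\langle\mathcal LJ,JW^\top J\rangle=\langle W,J\rangle+\langle W,J\Delta\rangle .$$
Writing $\mathbb E_X$ for posterior expectation, we obtain
$$p\langle W,\mathcal L\mathcal MW'\rangle=\langle W,W'\rangle-\mathbb E_X\langle W',JW^\top J\rangle+\mathbb E_X\big[\langle W',J\rangle\langle W,J+pJ\Delta\rangle\big].$$
The map $W\mapsto JW^\top J$ has rank at most $r^2$ and norm at most one. Thus
$$\|\mathcal L\mathcal M-p^{-1}I\|_*\le(r^2+r)/p+\sqrt r\,\mathbb E_X\|\Delta\|_F .$$

Finally,
$$\Delta^\top=\frac1p\sum_t\big(a_ta_t^\top-y_ty_t^\top a_t\beta_ta_t^\top\big),$$
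where the $y_t=J^\top x_t\sim N(0,I+a_ta_t^\top)$ are independent. Each term is centred because $(I+a_ta_t^\top)a_t\beta_t=a_t$. So $\mathbb E\|\Delta\|_F=O(p^{-1/2})$. ∎

*Proof of Proposition 1.* It suffices to argue along a further subsequence of any given subsequence.

**Step 1 (two spectral measures).** Identify $\mathbb R^{p\times r}$ with $\mathbb R^p\otimes\mathbb R^r$, and let $\operatorname{tr}_p$ be the partial trace over $\mathbb R^p$. Define a positive matrix-valued measure $\mu_p$ of mass $I_r$, and a positive scalar measure $\nu_p$ of mass $r$, by
$$\int f\,d\mu_p=p^{-1}\operatorname{tr}_pf(\mathcal L),\qquad\int f\,d\nu_p=\langle J,f(\mathcal L)J\rangle .$$
Whp $\|X\|\le C\sqrt p$, and then $\|\mathcal L\|\le C'$. Along a subsequence, $\mathbb E\mu_p\to\mu$ and $\mathbb E\nu_p\to\nu$, both compactly supported.

Let $f_1,f_2$ be polynomials in resolvents at fixed nonreal points. The matrices $\int f_1\,d\mu_p$ and $(f_1(\mathcal L)J)^\top f_2(\mathcal L)J$ are bounded. They are $O(p^{-1/2})$-Lipschitz in $X$ on $\{\|X\|\le C\sqrt p\}$, and their laws given $J$ do not depend on $J$. By Gaussian concentration they equal their means up to $o_P(1)$. In particular, $\mu_p\to\mu$ in probability.

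Lemma 2, tested against $f(\mathcal L)$, gives
$$x\,\nu(dx)=\operatorname{tr}\mu(dx).\tag{7}$$
Both measures are positive. Hence $\nu$ lives on $[0,\infty)$, $\mu$ lives on $(0,\infty)$, and $G_0=\int x^{-1}d\mu$ is finite.

By (1), $\int x\operatorname{tr}\mu(dx)\le r+T$. So (7) gives $\int(1-x)^2d\nu\le T$. Therefore $\operatorname{tr}\mu([0,\varepsilon])\le\varepsilon\nu([0,\varepsilon])\le4\varepsilon T$, which proves (ii).

**Step 2 (the component near zero).** Let $\pi_\epsilon(x)=\epsilon^2/(x^2+\epsilon^2)$, $h_\epsilon(x)=x/(x^2+\epsilon^2)$ and $U=\pi_\epsilon(\mathcal L)J$. Then
$$J-U=h_\epsilon(\mathcal L)\mathcal LJ,\qquad\|\mathcal LU\|_F\le\epsilon\sqrt r .$$
Test Lemma 2 against $f(\mathcal L)(I\otimes E)h_\epsilon(\mathcal L)$ for arbitrary $E\in\mathbb R^{r\times r}$. With concentration, this gives
$$(f(\mathcal L)J)^\top(J-U)\xrightarrow{P}\int fh_\epsilon\,d\mu,\qquad f\in\{1,\pi_\epsilon\}.$$
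As $\epsilon\to0$, dominated convergence sends the right side to $G_0$ for $f=1$, and to $0$ for $f=\pi_\epsilon$. So $J^\top U$ and $U^\top U$ both tend to $Q':=I-G_0$ as $p\to\infty$ and then $\epsilon\to0$. In particular $Q'\succeq0$, and (i) holds with $Q'$ in place of $Q$.

For $\Pi$ as in (iii),
$$\mathbb E_X\|\Pi(J-U)\|_F^2=\operatorname{tr}\big[(\Pi\otimes I)\,h_\epsilon(\mathcal L)\,\mathcal L\mathcal M\,(1-\pi_\epsilon)(\mathcal L)\big]\le\frac1\epsilon\Big(\frac{r\operatorname{rank}\Pi}p+\|\mathcal L\mathcal M-p^{-1}I\|_*\Big).$$
Thus $J^\top\Pi J\preceq U^\top U+o_P(1)$, and (iii) holds with $Q'$. It remains to show that $Q'=Q$.

**Step 3 (the bulk equation).** Let $\zeta=i\epsilon$, $\mathcal G=(\mathcal L-\zeta)^{-1}$ and $G(\zeta)=\int(x-\zeta)^{-1}d\mu$. Put $Z_t=x_t\otimes a_t$. Let $\mathcal G_t$ be the resolvent of $\mathcal L+Z_t\beta_tZ_t^\top/p$, which is independent of $x_t$ given $J$.

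By the Hanson–Wright inequality and the bounded ranks of $\mathcal G-\mathcal G_t$ and $\Sigma_t-I$,
$$G_t:=p^{-1}(x_t\otimes I)^\top\mathcal G_t(x_t\otimes I)=G(\zeta)+o_P(1)$$
uniformly in $t$. The resolvent identity gives
$$\beta_tZ_t^\top\mathcal G=(\beta_t^{-1}-a_t^\top G_ta_t)^{-1}Z_t^\top\mathcal G_t .$$
The inverse here equals $\beta_t+\beta_tZ_t^\top\mathcal GZ_t\beta_t/p$, so it is uniformly bounded whp. Apply $p^{-1}\operatorname{tr}_p$ to $(\mathcal L-\zeta)\mathcal G=I$ and pass to the limit:
$$G^{-1}=(1-\zeta)I+\int a(I-Y)a^\top ds,\qquad Y=\{I+a^\top(I-G)a\}^{-1}.\tag{8}$$
As $\epsilon\to0$, $G\to G_0$. Since $Q'\succeq0$, the inverse $Y$ converges uniformly in $s$. The limit of (8) says that $Q'$ solves (3).

**Step 4 (stability).** We take imaginary parts, as is usual for matrix Dyson equations (Ajanki et al., 2019). With $N(s)=GaYa^\top$, equation (8) gives
$$\operatorname{Im}G=\epsilon\,GG^*+\int N(\operatorname{Im}G)N^*ds .$$
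Since $\operatorname{Im}G\succ0$, the positive map $E\mapsto\int NEN^*ds$ has bounded powers. Its spectral radius is therefore at most one, and this persists at $\epsilon=0$ by continuity.

At $\epsilon=0$ we have $N=G_0^{1/2}\tilde a\tilde a^\top G_0^{-1/2}$, with $\tilde a$ formed from $Q'$. So the map is similar to a self-adjoint map of norm $\Lambda(\tilde a)$. Hence $Q'$ is stable, and $Q'=Q$ by Lemma 1. ∎

### A.4 Proof of Theorem 1

**Step 1 (alignment of the algorithm).** We show that
$$A_n^\top\hat\Pi A_n\succeq q-o_P(1).\tag{9}$$
Additional candidates only enlarge $\hat\Pi$. It is therefore enough to find, for each prescribed accuracy, one fixed candidate that achieves it. For the same reason, (9) remains true if the stream began before time 1.

Choose a small rational $h$, then a rational $\varepsilon\ll h$, then $\delta\ll\varepsilon$. Take $k^\circ=k$ and a rational $\tau^\circ\in(\tau-2h,\tau-h)$. By Lemma 3 and polynomial approximation, there are a candidate shape $a^\circ$ and frames $J$ with two properties. The shape $a^\circ$ is within $\delta$ of $a$ on the search block. The true loadings there are within $\delta+o(1)$ of $Ja^\circ_t$.

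Let $Q^\circ$ be the maximizer for $a^\circ$. By Lemma 1, $q^\circ=a^\circ(\tau^\circ)^\top Q^\circ a^\circ(\tau^\circ)$ tends to $q$ as $h,\delta\to0$. The constants $C$ below do not depend on $r,h,\varepsilon$ or $\delta$.

Let $\mathcal L^\circ$ be the operator (1) for the coupled data $x_t^\circ=\xi_t+Ja_t^\circ g_t$. The matrix with blocks $x_t\otimes a_t^\circ$ is linear in $X$ and has norm at most $\|X\|\max_t\|a_t^\circ\|$. Whp $\|X-X^\circ\|_F\le C\delta\sqrt p$, and so $\|\mathcal L-\mathcal L^\circ\|\le C\delta$. Weyl's inequality and Proposition 1(ii) give $\dim\mathcal W\le C\varepsilon p$ whp.

Take $U$ from Proposition 1(i) for $\mathcal L^\circ$. Since $\operatorname{tr}Q^\circ\le\int\|a^\circ\|_F^2\,ds$, we have $\|U\|_F\le C$ and hence $\|\mathcal LU\|_F\le C\delta$. So $U$ is within $C\delta/\varepsilon$ of the spectral subspace of $\mathcal L$ for $[-\varepsilon,\varepsilon]$. Consequently $Ua^\circ(\tau^\circ)$ is within $C\delta/\varepsilon$ of a matrix $D$ whose columns lie in $\mathcal W$. With $A^\circ=Ja^\circ(\tau^\circ)$,
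$$A^{\circ\top}\Pi_{\mathcal W}A^\circ\succeq A^{\circ\top}D+D^\top A^\circ-D^\top D\succeq q^\circ-(C\delta/\varepsilon)I .$$
Moreover, $\limsup_p\|A_n-A^\circ\|\to0$ as $h,\delta\to0$.

The sample covariance $S$ of the reduction block is independent of $\mathcal W$. Bernstein's inequality on a net of the unit sphere of $\mathcal W$ gives, whp,
$$e:=\|\Pi_{\mathcal W}(S-\Sigma_n)\Pi_{\mathcal W}\|\le C\sqrt{\varepsilon/h}+C\sup_{s\ge\tau-h}\|a(s)-a(\tau)\|+o(1).$$
Let $\mathcal V$ be the subspace kept in step 2. Since $A_nA_n^\top$ has rank at most $k$, Weyl's inequality gives $\|A_n^\top w\|^2\le2e$ for every unit $w\in\mathcal W\cap\mathcal V^\perp$. Thus
$$A_n^\top\Pi_{\mathcal V}A_n\succeq A_n^\top\Pi_{\mathcal W}A_n-2eI .$$
All the errors can be made arbitrarily small, which proves (9).

**Step 2 (total information).** Work in the randomly oriented model. Let
$$\iota_t=\mathbb E\,\mathrm{KL}\big(\mathrm{law}(x_t\mid x_{<t})\,\|\,\varphi\big),\qquad K_n=\sum_{t\le n}\iota_t .$$
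By the chain rule, $K_n$ is the divergence of the whole sample from pure noise. We have $0\le\iota_t\le\psi(A_t^\top A_t)$, and every forecast satisfies
$$\mathcal R_t(f_t)\ge\psi(A_t^\top A_t)-\iota_t .\tag{10}$$
Apply (9), Lemma 4 and (10) at $t=\lceil sp\rceil$. This gives $\liminf\iota_t\ge\psi(q(s))$. By Fatou's lemma and (6), $\liminf K_n/p\ge F_\tau$.

For the reverse bound, first consider the finite-dimensional model. Apply Lemma 5(ii) to the conditional law of $Ja_t$ given $x_{<t}$, and then apply Proposition 1(iii). This gives $\limsup\iota_{\lceil sp\rceil}\le\psi(q(s))$, so $\limsup K_n/p\le F_\tau$.

For a general path, take $a'$ and $J_p$ from Lemma 3. The frame $OJ_p$ is uniform. Lemma 5(i), applied to $(OA_tg_t)_t$ and $(OJ_pa'_tg_t)_t$, shows that the two values of $K_n/p$ differ by at most $C\delta+o(1)$. Continuity of $F_\tau$ now gives, for every path,
$$K_n/p\to F_\tau .\tag{11}$$

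**Step 3 (the current time).** Extend the path by $A_t=A_n$ up to $n'=n+\lfloor hp\rfloor$. Given $O$, the observations from time $n$ on are i.i.d. By convexity of the divergence, $\iota_t$ is therefore nondecreasing for $t\ge n$. Hence
$$\iota_n\le\iota_{n+m}\le\frac{K_{n'}-K_n}{n'-n-m}\longrightarrow\frac{F_{\tau+h}-F_\tau}h .$$
Letting $h\to0$ and using (6) gives $\limsup\iota_{n+m}\le\psi(q)$. With (10), this proves the risk bound in (b).

**Step 4 (no better subspace).** Let $\mathcal V$ be as in (b). Let $\Pi$ project onto $\mathcal V+\operatorname{range}\hat\Pi$, and let $Y$ be its alignment. Use $\Pi$ and $x_n,\dots,x_{n+m-1}$ in Lemma 4, conditionally on $O$, to forecast $x_{n+m}$. By (10) and Step 3,
$$\limsup\mathbb E\psi(Y)\le\psi(q).$$
By (9), $Y\succeq q-o_P(1)$. For bounded $E\succeq0$ we have $\psi(q+E)\ge\psi(q)+c\|E\|_F^2$ with $c>0$. Therefore $Y\to q$ in probability, which completes (b).

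In particular, the alignment of $\hat\Pi$ tends to $q$. By equivariance its law is the same in every orientation. Lemma 4 then gives the risk in (a). ∎

## Appendix B: Proofs for Section 4.2

*Proof of Theorem 2.*

**(a)** Let $v\in\ker Q$. Then $B(Q)v=0$, so by continuity $(a^\top Qa)a^\top v=0$ for every $s$. Hence $\langle Pv,QPv\rangle=0$, and $\mathbb H_0$ is invariant. The same identity gives $\tilde a\tilde a^\top v=Pv$. Stability, applied to operators supported on $\mathbb H_0$, yields $\Lambda(\Pi_{\mathbb H_0}a)\le1$.

Conversely, let $\mathbb K$ be invariant. Since $\psi(a^\top Qa)=\psi(Q^{1/2}PQ^{1/2})$, the functional $\Psi$ is unchanged when $Q$ is conjugated by $2\Pi_{\mathbb K}-I$. By uniqueness $Q$ is block diagonal, and $\Psi$ splits into a sum over $\mathbb K$ and $\mathbb K^\perp$. If $\Lambda(\Pi_{\mathbb K}a)\le1$, then $0$ is a stable solution on $\mathbb K$. So $Q$ vanishes on $\mathbb K$.

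**(b)** Put $\Theta=a(\tau)^\top a(\tau)$. The kernel of $q$ is $\{y:a(\tau)y\in\mathbb H_0\}$, so its range is $a(\tau)^\top\mathbb H_0^\perp$. We have $\Theta a(\tau)^\top=a(\tau)^\top P(\tau)$ and $\ker a(\tau)^\top=\ker P(\tau)$. So $\Theta$ preserves the range of $q$, and its eigenvalues there are the visible spikes.

By the proof of Lemma 4, $\|\hat P-\hat\Pi A_nA_n^\top\hat\Pi\|\to0$ in probability. Theorem 1(a) then gives $\hat k=\operatorname{rank}q$ whp. It also shows that $L=A_n^\top V$ satisfies $LL^\top\to q$.

Let $N_i=S_i-\mathbb ES_i$. For fixed unit vectors $v,w$,
$$\mathbb E(v^\top N_iw)^2\le C/m,\qquad\mathbb E(v^\top N_1N_2w)^2\le(C/m)\,\mathbb E\|N_2w\|^2\le C^2p/m^2 .$$
The projection $\hat\Pi$ is independent of $N_1,N_2$ and has rank at most $\log^2p$. Summing over an orthonormal basis of its range shows that
$$V^\top(S_1-I)V=L^\top L+o_P(1),\qquad V^\top T_2V=L^\top\Theta L+o_P(1).\tag{12}$$
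The matrix $L^\top L$ is bounded below whp. So the roots of (2) are, up to $o_P(1)$, the eigenvalues of $\Theta$ compressed to the range of $L$. That range converges to the range of $q$.

**(c)** Here $y^\top qy=0$, so the claim follows from Theorem 1(b).

**(d)** We use a conditional second moment, as in Perry et al. (2018). Condition on the restriction of $J$ to $\mathbb K^\perp$. The projection of the data onto its range is independent of the remainder, and its law does not depend on $u$. The remainder follows the finite-dimensional model with shape $\sqrt u\,\Pi_{\mathbb K}a$, in dimension $p-O(1)$. By Jensen's inequality, the claimed bound survives averaging over the conditioning. We may thus assume $\mathbb K=\mathbb H=\mathbb R^r$.

Fix $\Lambda'\in(\Lambda(a),1)$. By the law of large numbers, the event
$$\mathcal A=\Big\{\sum_t\|a_t^\top M^\top a_tg_t\|^2\le\Lambda'p\|M\|_F^2\ \text{ for all }M\in\mathbb R^{r\times r}\Big\}$$
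holds whp. Let $L_u$ be the density of $\mathbb P_u(X\in\cdot\,,\mathcal A)$ with respect to $\mathbb P_0$. For an independent copy $(J',g')$, put $M=J^\top J'$. Dropping the restriction on $g'$ and then integrating it out gives
$$\mathbb E_0L_u^2\le\mathbb E\Big[\mathbf 1_{\mathcal A}\exp\Big(u\sum_tg_t^\top a_t^\top Ma_tg_t'\Big)\Big]\le\mathbb E\,e^{\Lambda'p\|M\|_F^2/2}.$$

The matrix $M$ has density proportional to $\det(I-M^\top M)^{(p-2r-1)/2}$ on $\{\|M\|<1\}$ (Eaton, 1989, Chapter 7). This density is at most $Cp^{r^2/2}e^{-(p-2r-1)\|M\|_F^2/2}$. So $\mathbb E_0L_u^2$ is bounded, and the Cauchy–Schwarz inequality gives the stated bound.

A consistent estimator of $u$ would provide arbitrarily many disjoint events, each with $\mathbb P_0$-probability at least $C^{-2}-o(1)$. This is impossible. ∎

*Proof of Corollary 1.* By Theorem 2(a), $\mathbb H_0=\mathbb H$ if $\Lambda(a)\le1$, and $\mathbb H_0=\{0\}$ otherwise. In the first case $q=0$, and Theorem 1(b) applies. ∎

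## Appendix C: Proofs for Section 4.3

### C.1 A saddle point and periodic shapes

Let $\mathcal S_z$ be the convex set of even, continuous, compactly supported probability densities $\rho$ with $\int\omega^2\rho<z^2$. Put
$$\Phi(\rho,\gamma)=\int\psi(2\pi\lambda\gamma\rho(\omega))\frac{d\omega}{2\pi}-\psi^*(\gamma),\qquad \phi(\lambda,z)=\psi(\lambda)-R(\lambda,z).$$

For $x>0$, the supremum defining $\mathcal C(x,z)$ can be restricted to $S=2\pi x\rho$ with $\rho\in\mathcal S_z$. To see this, symmetrize $S$, shrink it slightly, approximate it in $L^1((1+\omega^2)d\omega)$, and add the missing mass near zero. Expanding the definitions then gives $\phi=\max_\gamma\inf_\rho\Phi$.

The function $\Phi$ is convex and $L^1$-continuous in $\rho$. Also
$$\partial_\gamma\Phi=\frac\gamma2\Big\{\int\frac{2\pi\lambda^2\rho^2}{1+2\pi\lambda\gamma\rho}\,d\omega-\frac1{1-\gamma}\Big\}.$$
The bracket is decreasing in $\gamma$, and it is negative for $\gamma\ge\lambda/(1+\lambda)$. So $\Phi$ is quasi-concave in $\gamma$, and $\gamma$ can be confined to a compact interval.

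Sion's (1958) theorem allows the exchange of extrema for a separately continuous, quasi-concave–convex function on two convex sets, one of which is compact. Thus
$$\phi(\lambda,z)=\inf_{\rho\in\mathcal S_z}\max_\gamma\Phi(\rho,\gamma).\tag{13}$$

For $\rho\in\mathcal S_z$ and a large period $\ell$, let $\rho_i\propto\rho(2\pi i/\ell)$, $i\in\mathbb Z$, be weights summing to one. Define the finite-dimensional rank-one shape
$$a^{\rho,\ell}(s)=\sqrt\lambda\,\Big(\sqrt{\rho_0},\ \big(\sqrt{2\rho_i}\cos\tfrac{2\pi is}\ell,\ \sqrt{2\rho_i}\sin\tfrac{2\pi is}\ell\big)_{i\ge1}\Big).$$
It has squared norm $\lambda$. For large $\ell$, its direction moves at speed less than $z$.

On $[0,\ell]$, cyclic time shifts act by rotations that preserve $\Psi$. By uniqueness, $a^\top Qa$ is constant, and so is $\gamma=\Gamma(a^\top Qa)$. The operator $\int_0^\ell aa^\top ds$ has eigenvalues $\ell\lambda\rho_i$. Equality holds in (5) at the maximizer, so Riemann sums give
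$$\frac{F_\ell(a^{\rho,\ell})}\ell=\frac1\ell\sum_i\psi(\ell\lambda\gamma\rho_i)-\psi^*(\gamma)\le\max_{\gamma'}\Phi(\rho,\gamma')+o(1),\qquad\ell\to\infty.\tag{14}$$

### C.2 Proof of Theorem 3

Write $\psi_0=\sum_j\psi(\lambda_j)$ and $\phi_0=\sum_j\phi(\lambda_j,z_j)$.

**Step 1 (every admissible shape is informative).** Let $a$ be a limit shape on $[0,\tau]$ of paths in $\mathcal D$. Its $j$-th column $a^{(j)}$ has squared norm $\lambda_j$ and Lipschitz constant $z_j\sqrt{\lambda_j}$. Let $b_{ji}\in\mathbb H$, $i\ge0$, be its coefficients in the orthonormal cosine basis of $L^2[0,\tau]$. Then
$$\sum_i\|b_{ji}\|^2=\tau\lambda_j,\qquad\sum_i(\pi i/\tau)^2\|b_{ji}\|^2\le\tau\lambda_jz_j^2 .$$

Take a constant $\gamma=\operatorname{diag}(\gamma_j)$, so that $B=\int a\gamma a^\top ds=\sum_{j,i}\gamma_jb_{ji}b_{ji}^\top$. Subadditivity of $\log\det(I+\cdot)$ gives
$$\log\det(I+B)\le\sum_{j,i}\log(1+\gamma_j\|b_{ji}\|^2)\le\sum_j\big\{\log(1+\tau\lambda_j)+\tau\,\mathcal C(\lambda_j\gamma_j,z_j)\big\}.$$
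The last step uses the feasible spectrum $S(\omega)=\gamma_j\|b_{ji}\|^2$ for $\pi(i-1)/\tau<|\omega|\le\pi i/\tau$, $i\ge1$. Insert this into the first inequality of (5) and optimize over the $\gamma_j$:
$$F_\tau(a)\ge\tau\phi_0-\tfrac12\sum_j\log(1+\tau\lambda_j).\tag{15}$$

**Step 2 (upper bound).** Cut the horizon into epochs of length $\lfloor\tau p\rfloor$. Any sequence of paths and epochs has a subsequence with a shape $a$. Apply (9) and Lemma 4 at each relative time $s\in(0,\tau)$. By Fatou's lemma for bounded risks and (6), the average risk of Algorithm 1 over the epoch has limit superior at most $\psi_0-F_\tau(a)/\tau$.

By (15), this is at most $\psi_0-\phi_0+O(\tau^{-1}\log\tau)$ for large $\tau$. The sequence was arbitrary, so the bound is uniform over paths and epochs. The last incomplete epoch is negligible because $n/p\to\infty$. Let $\tau\to\infty$.

**Step 3 (lower bound).** Fix $\delta>0$. By (13), (14) and the splitting in the proof of Theorem 2(a), for all large $\ell$ there is an orthogonal sum of $k$ periodic shapes that obeys the speed limits and has $F_\ell\le\ell(\phi_0+\delta)$.

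Build a random path from segments of length $\lfloor\ell p\rfloor$, each with this shape and an independent uniform frame. Any orthonormal $k$-frame can be carried to any other by $e^\Omega$, with $\Omega$ antisymmetric and $\|\Omega\|\le\pi$. Consecutive segments can therefore be joined within $\mathcal D$ in $\lceil\pi p/\min_jz_j\rceil$ steps.

Compute the divergence $K_n$ from pure noise by the chain rule, listing the complete segments first. They are independent, and each contributes $p(F_\ell+o(1))$ by (11). Every other observation contributes at most $\psi_0$, by convexity. Thus
$$\limsup\frac{K_n}n\le\phi_0+\delta+\frac{\pi\psi_0}{\ell\min_jz_j}.$$
Inequality (10) holds for any prior. Summing it shows that the average Bayes risk of every forecast is at least $\psi_0-K_n/n$. Let $\ell\to\infty$ and then $\delta\to0$. ∎

### C.3 Proof of Theorem 4

**(a)** Let
$$\rho_E(\omega)=\frac3{4\sqrt5\,z}\Big(1-\frac{\omega^2}{5z^2}\Big)_+ .$$
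This density has second moment $z^2$. For every $\rho\in\mathcal S_z$,
$$\int\rho\rho_E\ge\frac3{4\sqrt5\,z}\cdot\frac45=\int\rho_E^2,\qquad 2\pi\lambda^2\int\rho_E^2=\frac{z^*(\lambda)}z .$$

Apply (4) pointwise with $u=2\pi\lambda\gamma\rho_E(\omega)$. For small $\gamma$, uniformly in $\rho$,
$$\Phi(\rho,\gamma)\ge\frac{\gamma^2}4\Big(\frac{z^*}z-1\Big)-O(\gamma^3).$$
So $\phi>0$ when $z<z^*$.

Conversely, $\psi(y)\le y^2/4$ and $\psi^*(\gamma)\ge\gamma^2/4$ give $\Phi(\rho_E,\gamma)\le\frac14\gamma^2(z^*/z-1)$. The spectrum $2\pi x\rho_E$ is feasible for $\mathcal C(x,z)$. Hence $\phi=0$ when $z\ge z^*$.

**(b)** Choose $\tau$ with $\tau\phi(\lambda_j,z_j)>\frac12\log(1+\tau\lambda_j)$ for all $j$. Take any sequence of paths and times $n\ge\tau p$. Pass to a subsequence along which the last $\lfloor\tau p\rfloor$ loadings have a shape $a$.

By (15) with $k=1$, each column has $F_\tau(a^{(j)})>0$. So $0$ is not its maximizer, and $\Lambda(a^{(j)})>1$ by Lemma 1.

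By Remark 1 and continuity, the whole curve $a^{(j)}$ lies in $\mathbb H_0$ or in $\mathbb H_0^\perp$. The first case would give $\Lambda(a^{(j)})\le\Lambda(\Pi_{\mathbb H_0}a)\le1$. Hence all columns lie in $\mathbb H_0^\perp$, and $q\succ0$.

On $\mathcal D$, the proof of Lemma 4 gives $\|\hat P-\hat\Pi A_nA_n^\top\hat\Pi\|=O_P(p^{-1/4})$. With (9), it follows that whp $\hat k=k$ and $L=A_n^\top V$ has a bounded inverse. Then (12) shows that the roots of (2) converge to $\lambda_1,\dots,\lambda_k$. The sequence was arbitrary, so the convergence is uniform.

**(c)** Let $\rho$ be the density $\rho_E$ for a speed strictly between $z^*(\lambda_j)$ and $z_j$. Give spike $j$ the shape $a^{\rho,\ell}$ with $\ell\ge\tau$. Keep the other spikes constant and orthogonal to its span.

For a rank-one shape, $\Lambda$ is the norm of the integral operator with kernel $\langle a(s),a(s')\rangle^2$. The Schur test and Parseval's identity give
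$$\Lambda(a^{\rho,\ell})\le\lambda_j^2\,\ell\sum_i\rho_i^2\longrightarrow2\pi\lambda_j^2\int\rho^2<1,\qquad\ell\to\infty .$$
For large $\ell$, Theorem 2(d) therefore applies with $\mathbb K$ the span of this curve. A uniformly consistent estimator of $u\lambda_j$ would estimate $u$ consistently on an interval, which is impossible. ∎
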